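# The Tsallis entropy-regularized Kantorovich estimator and the volume product

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the Shannon entropy, the minimizer of the regularized optimal transport cost from a given density is a Gaussian convolution of that density. We ask what the Tsallis entropy gives instead, and whether the result is closer to a $q$-normal distribution than the input. The Tsallis estimator is an explicit nonlinear smoothing. We prove that it never decreases the volume product, an affine invariant maximized by the $q$-normal distributions, provided their tails are no heavier than those of the Cauchy distribution. A positive volume product increases strictly unless the input is $q$-normal. We then show that, among the mass-preserving equations $\partial_tu=\Delta u^m$ on $\mathbb R^n$, the volume product is nondecreasing along every solution if and only if $m\ge(n-1)/(n+1)$. To our knowledge, such monotonicity was known only for the heat equation. No symmetry or concavity of the density is assumed.

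## 1. Introduction

An entropy term makes optimal transport easier to compute, but it also blurs the solution. For probability densities $f,g$ on $\mathbb R^n$, the Tsallis entropy-regularized cost is
$$C_\lambda(f,g)=\inf_{\pi\in\Pi(f,g)}\iint|x-y|^2\pi\,dx\,dy-2\lambda S_\alpha(\pi),\qquad S_\alpha(\pi)=\frac{1-\iint\pi^\alpha}{\alpha-1},\tag{1.1}$$
where $\Pi(f,g)$ is the set of densities with marginals $f$ and $g$. The minimizer of $g\mapsto C_\lambda(f,g)$ is called the regularized Kantorovich estimator of $f$.

Tong and Kobayashi [22] obtained two results in this setting. The Tsallis optimal coupling of two $q$-normal distributions is $q$-normal when the indices are matched. In the Shannon case $\alpha=1$, the Kantorovich estimator is a Gaussian convolution, that is, a step of the heat flow. They did not consider the Tsallis estimator. The two results suggest the question of this paper: *does the Tsallis estimator move every density towards the $q$-normal family?*

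That family is closed under affine maps, so closeness to it should be measured by an affine invariant. We use the volume product, which is the mass of a density times the mass of its polar. For the polarity adapted to normal distributions, Nakamura and Tsuji [19] proved that the volume product of an even function increases along the heat flow. Reference [6] removed the evenness assumption. Reference [7] gave a shorter proof and identified the local maximizers among even log-concave functions. The polarity adapted to $q$-normal distributions was introduced in [1] and studied further in [10, 21].

We answer the question affirmatively, in an optimal range of indices. There are three main results.

- Passing to a marginal distribution never decreases the normalized volume product (Theorem 3.2).
- For $\alpha\ge(2n-1)/(2n+1)$, the Tsallis estimator never decreases the volume product, and equality characterizes $q$-normal distributions (Theorem 4.3).
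- The volume product is nondecreasing along $\partial_tu=\Delta u^m$ exactly when $m\ge(n-1)/(n+1)$ (Theorem 5.1). This covers every porous medium equation, and some fast diffusion equations whose self-similar solutions have infinite variance.

Section 2 collects definitions. Sections 3, 4 and 5 prove the three results in this order.

Several of our ideas have precedents. For positive integer exponents, the inequality in Theorem 3.2 can be deduced from the behavior of polar bodies under symmetrization [16, 17]. Our proof is different and covers real and negative exponents, including the heavy-tailed case of [22]. Section 5.2 follows the strategy of [7], with the variance inequality of [20] in place of the Brascamp–Lieb inequality, and with new work at the free boundary. Kernels whose width depends on the density appear in [8], and a link between quadratically regularized transport and the porous medium equation appears in [12]. The power $u^{(m-1)/2}$ used below is the one whose concavity or convexity is preserved by the flow [9, 14].

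## 2. Preliminary

A *density* is a nonnegative integrable function with positive integral. For $p<0$ we set $0^p=\infty$ and $\infty^p=0$. The function $t\mapsto t_+^p$ is then convex on $\mathbb R$ if $p<0$ or $p\ge1$.

An exponent $s$ is *admissible* in dimension $n$ if $s>0$ or $s<-n$. We write
$$\varepsilon=\operatorname{sgn}s,\qquad \nu=-(n+s),\qquad m=1+2/s .$$

**Definition 2.1 ($q$-normal density).** Let $\gamma_{n,s}(x)=(1-\varepsilon|x|^2)_+^{s/2}$ and $Z_{n,s}=\int\gamma_{n,s}$. A density is *$q$-normal with exponent $s$* if it equals $c\,\gamma_{n,s}(Ax+b)$ almost everywhere, with $c>0$ and $A$ invertible. Here $q=1-2/s$.

For $s<0$ these are the $t$-distributions with $\nu$ degrees of freedom. Integrating out $d$ variables raises the exponent by $d$, and
$$Z_{n+d,\sigma}=Z_{n,\sigma+d}\,Z_{d,\sigma}.\tag{2.1}$$

**Definition 2.2 (Volume product).** The polar of a density $f$ about $a\in\mathbb R^n$ is
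$$f^a(y)=\operatorname*{ess\,inf}_{f(x)>0}\frac{(1-\varepsilon(x-a)\cdot y)_+^s}{f(x)} .$$
We put $J_s(f,a)=\int f^a$ and $J_s(f)=\inf_aJ_s(f,a)$. The normalized volume product is
$$M_s(f)=Z_{n,s}^{-2}\,J_s(f)\int f .$$

The quantity $M_s$ is unchanged by invertible affine maps and by multiplication by constants. The polar of $\gamma_{n,s}$ about $0$ is $\gamma_{n,s}$.

We use two known inequalities. The first is the functional Blaschke–Santaló inequality of Ball, Fradelizi–Meyer [11] and Lehec [15]. It is the case $\varrho(t)=(1-\varepsilon t)_+^{s/2}$ of the general theorem stated, with equality cases, in [2, Section 1].

**Lemma 2.3.** *For every density $f$ there is a point $a$ with $J_s(f,a)\int f\le Z_{n,s}^2$, and the inequality is strict unless $f$ is $q$-normal. In particular, $M_s\le1$.*

The second is the Borell–Brascamp–Lieb (BBL) inequality [3, 4]. Let $r$ be admissible and $0<t<1$. Suppose densities on $\mathbb R^n$ satisfy
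$$F_t((1-t)x+ty)\ge\big((1-t)F_0(x)^{1/r}+tF_1(y)^{1/r}\big)^r$$
whenever $F_0(x)F_1(y)>0$. Then their integrals satisfy the same inequality with $r+n$ in place of $r$.

Let $D_f$ be the set where $f$ is positive and approximately continuous, and let $w=f^{1/s}$. Write $\operatorname{ext}$ for $\sup$ if $s>0$ and for $\inf$ if $s<0$, and define
$$h_f(y)=\operatorname*{ext}_{x\in D_f}\big(w(x)+x\cdot y\big).$$
Removing a null set from $D_f$ does not change $h_f$. For $t>0$, the inequality $f^0(\varepsilon ty)\ge t^s$ is equivalent to $th_f(y)\le1$ if $s>0$, and to $th_f(y)\ge1$ if $s<0$. The layer cake formula therefore gives
$$J_s(f,a)=\frac{s}{n+s}\int\big(h_f(y)-a\cdot y\big)_+^{\nu}\,dy.\tag{2.2}$$
We use the same formulas to define $h_g$ and $J_s(g,a)$ for a positive function $g$ on an arbitrary set, for example a finite one. Enlarging the set or increasing $g$ can only decrease $J_s(g,a)$.

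**Lemma 2.4.** *Let $f$ be a density and $\Omega=\operatorname{int}\operatorname{conv}D_f$.*

1. *We have $J_s(f)=\inf_{a\in\Omega}J_s(f,a)$. Every subset of $D_f$ of full measure contains finite sets $X_1\subset X_2\subset\cdots$ such that, for each $a\in\Omega$, eventually $a\in\operatorname{int}\operatorname{conv}X_k$, and $J_s(f|_{X_k},a)\downarrow J_s(f,a)<\infty$.*
2. *If $f_k\to f$ in $L^1$, then $\limsup J_s(f_k)\le J_s(f)$.*
3. *If $J_s(f)>0$, then $f$ is bounded and $J_s(f,\cdot)$ attains its minimum in $\Omega$. Moreover, $f$ has bounded support if $s>0$, and $w\ge c(1+|x|)$ for some $c>0$ if $s<0$.*

*Proof.* (1) Let $X$ be finite and $a\in\operatorname{int}\operatorname{conv}X$. The integrand in (2.2) for $f|_X$ is $O((1+|y|)^\nu)$ if $s>0$, and is bounded with compact support if $s<0$. Thus $J_s(f|_X,a)$ is finite and depends continuously on the values $f|_X$. Choose the $X_k$ so that the corresponding points of the graph of $w$ become dense in it. Monotone convergence gives the stated limit.

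If $a\notin\Omega$, there is $\theta\ne0$ with $(x-a)\cdot\theta\le0$ on $D_f$. The integrand in (2.2) is monotone along lines parallel to $\theta$, so $J_s(f,a)$ is $0$ or $\infty$. If $h_f$ is infinite almost everywhere, then $J_s(f,\cdot)\equiv0$. Otherwise the value $0$ requires $s<0$, $a\in\partial\Omega$ and $h_f(y)\le a\cdot y$ almost everywhere. In that case $J_s(f,a+t(a'-a))\le t^\nu J_s(f,a')$ for $a'\in\Omega$ and $0<t<1$. Hence points outside $\Omega$ can be ignored.

(2) Pass to a subsequence that realizes the upper limit and converges almost everywhere. Take the finite sets in (1) among the points of convergence that lie in every $D_{f_k}$. Then $J_s(f_k)\le J_s(f_k|_X,a)\to J_s(f|_X,a)$, and we apply (1).

(3) Suppose $h_f$ is not finite near $0$. The convex set where it is finite then lies in a half-space $\{\varepsilon\theta\cdot y\le0\}$. By dominated convergence, $J_s(f,a+t\theta)\to0$ as $t\to\infty$ for $a\in\Omega$, a contradiction. So $h_f$ is bounded near $0$.

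For $s>0$ this means $w(x)+c|x|\le C$ on $D_f$. For $s<0$ it means $w(x)\ge c|x|-C$. In the latter case also $\inf w>0$, because $w(x_k)\to0$ and $x_k\to a$ would give $J_s(f,a)=0$. Finally, $J_s(f,\cdot)$ is lower semicontinuous by Fatou's lemma, and it tends to $\infty$ at infinity because $h_f$ is bounded near $0$. Its minimum is positive and finite, so it is attained in $\Omega$. ∎

## 3. Volume Product of Marginal Distributions

We begin with an analogue of Minkowski's first inequality.

**Lemma 3.1.** *Let $0\in\operatorname{int}\operatorname{conv}\{y_1,\dots,y_N\}\subset\mathbb R^n$, and for $u\in\mathbb R^N$ put*
$$I(u)=\int\Big(\operatorname*{ext}_i\,(u_i+y_i\cdot\xi)\Big)_+^\nu d\xi .$$
*For each $u\in(0,\infty)^N$ there is a nonzero $\mu\in[0,\infty)^N$ such that $I(u)=(\mu\cdot u)^{-s}$ and $I(u')\le(\mu\cdot u')_+^{-s}$ for all $u'\in\mathbb R^N$.*

*Proof.* The function $\Lambda=I^{-1/s}$ is finite, nondecreasing in each coordinate and positively homogeneous of degree one, and $\Lambda(u)>0$.

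If $s<0$, the extremum is jointly concave in $(u,\xi)$. By BBL with $r=\nu$, $\Lambda$ is concave on the open convex cone $\{\Lambda>0\}$. Let $\mu$ be a supergradient at $u$. Homogeneity gives $\mu\cdot u=\Lambda(u)$, so $\Lambda(u')\le\mu\cdot u'$ on the cone. Outside the cone, $I=0$.

If $s>0$, the extremum is jointly convex, and so is its maximum with any $\delta>0$. Apply BBL to this maximum and let $\delta\downarrow0$. This shows that $\Lambda$ is convex on $\mathbb R^N$. A subgradient $\mu$ at $u$ satisfies $\mu\cdot u=\Lambda(u)$ and $\Lambda(u')\ge\mu\cdot u'$.

In both cases $\mu\ge0$ by monotonicity. ∎

Let $F$ be a Borel density on $\mathbb R^n\times\mathbb R^d$ and $g(y)=\int F(y,z)\,dz$. Call $y$ *regular* if $0<g(y)<\infty$ and $(y,z)\in D_F$ for almost every $z$ with $F(y,z)>0$. By Fubini's theorem, almost every point of $D_g$ is regular.

**Theorem 3.2.** *Let $\sigma$ be admissible in dimension $n+d$, and let $s=\sigma+d$.*

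1. *We have $M_s(g)\ge M_\sigma(F)$.*
2. *Suppose $M_s(g)=M_\sigma(F)>0$, and let $a$ minimize $J_s(g,\cdot)$. Let $y_0$ be regular. Assume that $h_g$ is finite near a point $\xi_0$ at which*
$$g(y_0)^{1/s}+y_0\cdot\xi_0=h_g(\xi_0)>a\cdot\xi_0 .$$
*Then $F(y_0,\cdot)$ is $q$-normal with exponent $\sigma$.*

*Proof.* Put $Z=Z_{d,\sigma}$. Note that $\nu$ is the same for $F$ and for $g$. Let $X=\{y_1,\dots,y_N\}$ consist of regular points, and let $g^*>0$ on $X$ and $b_i\in\mathbb R^d$ satisfy
$$J_\sigma(F(y_i,\cdot),b_i)\le Z^2/g^*(y_i).\tag{3.1}$$
We claim that
$$J_\sigma(F)\le Z^2J_s(g^*,a)\quad\text{for all }a\in\operatorname{int}\operatorname{conv}X.\tag{3.2}$$

Translate so that $a=0$. Put $u_i=g^*(y_i)^{1/s}$ and $k_i(\eta)=h_{F(y_i,\cdot)}(\eta)-b_i\cdot\eta$. By (2.2) in dimension $d$, condition (3.1) reads
$$\int(k_i/u_i)_+^{-s}\,d\eta\le\frac s\sigma Z^2.\tag{3.3}$$
Take $\mu$ from Lemma 3.1, and choose the center $b=\sum\mu_ib_i/\sum\mu_i$.

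By regularity, $h_F(\xi,\eta)$ is at least $h_{F(y_i,\cdot)}(\eta)+y_i\cdot\xi$ if $s>0$, and at most this value if $s<0$. Apply Lemma 3.1 with $u_i'=h_{F(y_i,\cdot)}(\eta)-b\cdot\eta$. Our choice of $b$ gives $\mu\cdot u'=\sum\mu_ik_i(\eta)$. Therefore
$$\int\big(h_F(\xi,\eta)-b\cdot\eta\big)_+^\nu d\xi\le\Big(\sum_i\mu_ik_i(\eta)\Big)_+^{-s}\le I(u)\sum_i\frac{\mu_iu_i}{\mu\cdot u}\Big(\frac{k_i(\eta)}{u_i}\Big)_+^{-s}.$$
The last step is Jensen's inequality for $t_+^{-s}$. If some $k_i(\eta)$ is infinite, the left side vanishes and the final bound still holds. Integrating in $\eta$ and using (3.3) gives (3.2).

By Lemma 2.3, we may take $g^*=g$ in (3.1). Lemma 2.4(1) then gives $J_\sigma(F)\le Z^2J_s(g)$, which is assertion (1) by (2.1).

For (2), suppose $F(y_0,\cdot)$ is not $q$-normal. Lemma 2.3 allows $g^*(y_0)>g(y_0)$, with $g^*=g$ elsewhere. This change strictly decreases the integrand of (2.2) near $\xi_0$. Applying (3.2) on $X_k\cup\{y_0\}$ and letting $k\to\infty$ gives $J_\sigma(F)<Z^2J_s(g,a)$, a contradiction. ∎

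## 4. Tsallis Entropy-Regularized Kantorovich Estimator

Throughout this section $\alpha>n/(n+2)$ and $\alpha\ne1$, and
$$\sigma=\frac2{\alpha-1},\qquad s=\sigma+n.$$
Thus $s>n$ if $\alpha>1$, and $s<-2$ if $\alpha<1$. In terms of $q$ we have $\alpha=1-2(q-1)/(2+n(q-1))$. This is the matching of indices in [22, Section 4], where the denominator is printed with a minus sign. The marginal rule before (2.1) requires the plus sign.

For a density $f$ and $\tau>0$, define
$$\pi_f(x,y)=\frac{\big(\tau^2f(x)^{2/s}-\varepsilon|x-y|^2\big)_+^{\sigma/2}}{\tau^sZ_{n,\sigma}},\qquad T_\tau f(y)=\int\pi_f(x,y)\,dx.\tag{4.1}$$
Then $\int\pi_f\,dy=f(x)$. If $X$ has law $f$, then $T_\tau f$ is the law of $X+\tau f(X)^{1/s}\zeta$, where $\zeta$ is independent of $X$ and has density $\gamma_{n,\sigma}/Z_{n,\sigma}$.

The map $T_\tau$ preserves mass and commutes with translations. Since $\pi_f(x,y)$ increases with $f(x)$, it also preserves order and does not increase $L^1$ distances. Comparison with constants gives $\|T_\tau f\|_\infty\le\|f\|_\infty$.

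**Lemma 4.1.** *Let $f$ be a probability density with $\int f^m<\infty$, and define $\tau$ by $\tau^sZ_{n,\sigma}=(\lambda\alpha|\sigma|)^{\sigma/2}$. Then $T_\tau f$ is the unique minimizer of $C_\lambda(f,\cdot)$.*

*Proof.* Up to a constant, the objective in (1.1) is $\iint\Psi_{x,y}(\pi(x,y))\,dx\,dy$, where $\Psi_{x,y}(t)=|x-y|^2t+\lambda\sigma t^\alpha$ is strictly convex. At $\pi_f$, both terms are finite multiples of $\int f^m$.

For $f(x)>0$, the derivative $\Psi_{x,y}'(\pi_f)$ equals $\varepsilon\tau^2f(x)^{2/s}$ where $\pi_f>0$, and is at least this value where $\pi_f=0$. Hence, for any $\pi$ with first marginal $f$,
$$\Psi_{x,y}(\pi)-\Psi_{x,y}(\pi_f)-\varepsilon\tau^2f(x)^{2/s}(\pi-\pi_f)\ge0 .$$
The last term integrates to zero, so $\pi_f$ is optimal. By strict convexity, every minimizing sequence has a subsequence converging to $\pi_f$ almost everywhere, and thus in $L^1$. This gives uniqueness. ∎

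The next lemma says that the optimal coupling has the same volume product as its first marginal. For $\alpha<1$, its hypothesis is equivalent to $\nu\ge1$.

**Lemma 4.2.** *If $\alpha\ge(2n-1)/(2n+1)$, then $M_\sigma(\pi_f)=M_s(f)$.*

*Proof.* By affine invariance, we may replace $\pi_f$ by $F(x,z)=(w(x)^2-\varepsilon|z|^2)_+^{\sigma/2}$, whose mass is $Z_{n,\sigma}\int f$. Taking the extremum over $z$ first gives
$$h_F(\xi,\eta)=\rho\,h_f(\xi/\rho),\qquad\rho=(1+\varepsilon|\eta|^2)^{1/2},$$
with $h_F=-\infty$ if $\varepsilon=-1$ and $|\eta|>1$. By (2.2), $J_\sigma(F,(a,0))=c\,J_s(f,a)$, where
$$c=\frac\sigma s\int(1+\varepsilon|\eta|^2)_+^{-s/2}d\eta=J_\sigma(\gamma_{n,\sigma},0)=Z_{n,\sigma}.$$
The function $b\mapsto J_\sigma(F,(a,b))$ is even, and it is convex because $\nu<0$ or $\nu\ge1$. So its minimum is at $b=0$, and (2.1) finishes the proof. ∎

The same convexity shows that $M_s=1$ on $q$-normal densities in this range.

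**Theorem 4.3.** *Let $\alpha\ge(2n-1)/(2n+1)$. For every density $f$ and every $\tau>0$,*
$$M_s(T_\tau f)\ge M_s(f).$$
*If $M_s(f)>0$, equality holds if and only if $f$ is $q$-normal with exponent $s$.*

*Proof.* The inequality follows from Lemma 4.2 and Theorem 3.2(1). If $f$ is $q$-normal, then $M_s(f)=1$, so equality holds.

Conversely, assume $M_s(g)=M_s(f)>0$, where $g=T_\tau f$. By Lemma 2.4(3), $f$ is bounded. By (4.1), $g$ is continuous and every $y$ with $g(y)>0$ is regular for $\pi_f$.

*Case $s<0$.* By Lemma 2.4(3), $g$ attains its maximum at some $y_0$, and $h_g$ is finite near $0$. Theorem 3.2(2) with $\xi_0=0$ shows that $\tau^2w(x)^2+|x-y_0|^2$ agrees almost everywhere with a quadratic polynomial. Then so does $w^2$. Since $w\ge c(1+|x|)$, the density $f$ is $q$-normal.

*Case $s>0$.* Let $\tilde w$ be the concave envelope of $w$ on the bounded set $\Omega=\operatorname{int}\operatorname{conv}D_f$, extended by zero. Put $\tilde f=\tilde w^s$ and $\tilde g=T_\tau\tilde f\ge g$. Since $h_{\tilde f}=h_f$,
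$$J_s(f)=J_s(\tilde f)\le J_s(\tilde g)\le J_s(g)=J_s(f).\tag{4.2}$$
So equality in the theorem holds for $\tilde f$ too.

The function $(\tau^2\tilde w(x)^2-|x-y|^2)^{1/2}$ is concave on the convex set $\{|x-y|<\tau\tilde w(x)\}$. By BBL, $\tilde g^{1/s}$ is concave on the open convex set $\{\tilde g>0\}$, so it has a supergradient at each point $y$ there. Theorem 3.2(2) shows that, for each such $y$,
$$x\mapsto\big(\tau^2\tilde w(x)^2-|x-y|^2\big)_+\tag{4.3}$$
agrees almost everywhere with the positive part of a quadratic polynomial.

Taking $x$ near $y\in\Omega$, we see that $\tilde w^2$ is locally quadratic. Hence it equals a single polynomial $Q$ on $\Omega$. If $Q(y)>0$ at some $y\in\partial\Omega$, then $\tilde g(y)>0$ and (4.3) jumps across $\partial\Omega$ near $y$, which is impossible. Thus $Q$ is positive in $\Omega$ and vanishes on $\partial\Omega$, so $\tilde f$ is $q$-normal. Then $M_s(\tilde g)=1$, so $\tilde g$ is $q$-normal as well.

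Finally, let $a$ minimize $J_s(g,\cdot)$. By (4.2), $J_s(\tilde g,a)=J_s(g,a)$, so $h_g=h_{\tilde g}$. Every point of $\{\tilde g>0\}$ is the unique maximizer in the definition of $h_{\tilde g}(\xi)$ for some $\xi$. Since $g\le\tilde g$ and $g$ is continuous, this forces $g=\tilde g$. Therefore $\int f=\int\tilde f$, and $f=\tilde f$ almost everywhere. ∎

The following consequence is the $q$-normal counterpart of results for convex bodies [18] and for even log-concave functions [7].

**Corollary 4.3.1.** *In the range of Theorem 4.3, every $L^1$-local maximizer $f$ of $M_s$ with $M_s(f)>0$ is $q$-normal.*

*Proof.* As $\tau\to0$, $T_\tau f\to f$ weakly as measures. The $L^1$ modulus of continuity of $T_\tau f$ is at most that of $f$, and the masses agree, so the convergence holds in $L^1$. Now apply the equality case of Theorem 4.3. ∎

## 5. Extension to Nonlinear Diffusion Equations

Let $m>(n-2)_+/n$ with $m\ne1$, and put $s=2/(m-1)$. Denote by $P_tf$ the solution of
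$$\partial_tu=\Delta u^m,\qquad u(\cdot,0)=f.\tag{5.1}$$
In this range $P_t$ is a continuous semigroup on $L^1$ that preserves mass and order [13, 24].

**Theorem 5.1.** *The function $t\mapsto M_s(P_tf)$ is nondecreasing on $[0,\infty)$ for every density $f$ if and only if*
$$m\ge\frac{n-1}{n+1}.$$

For sufficiency, it is enough to prove $J_s(P_tf)\ge J_s(f)$ when $J_s(f)>0$. By Lemma 2.4(3), $f$ is then bounded, and it has bounded support if $m>1$. We treat $m<1$ in Section 5.1 and $m>1$ in Section 5.2. Necessity is proved in Section 5.3.

### 5.1. Fast Diffusion as a Limit of the Estimator

**Lemma 5.2.** *Let $m<1$ and let $f$ be a bounded density. Define $T_\tau$ by (4.1) with $\sigma=s-n$, and put $\delta=\tau^2/(2(|s|-2))$. For each $t\ge0$, $T_\tau^{\lfloor t/\delta\rfloor}f\to P_tf$ in $L^1$ as $\tau\to0$.*

*Proof.* Let $\psi$ be smooth and supported in $\{|x|\le R\}$. Put
$$E_\tau(x,r)=\delta^{-1}r\,\mathbb E\big[\psi(x+\tau r^{1/s}\zeta)-\psi(x)\big],\qquad E_\tau(x,0)=0.$$
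The vector $\zeta$ is symmetric with covariance $I/(|s|-2)$. Taylor's formula gives $|E_\tau|\le Cr^m$. It also gives $E_\tau(x,r)\to r^m\Delta\psi(x)$, uniformly for $x\in\mathbb R^n$ and $0\le r\le\|f\|_\infty$. For $|x|\ge2R$, formula (4.1) gives $|E_\tau|\le C\tau^{|s|-2}|x|^\sigma$. Hence
$$\delta^{-1}\int(T_\tau g-g)\psi=\int E_\tau(x,g(x))\,dx=\int g^m\Delta\psi+o(1),\tag{5.2}$$
uniformly over densities $g\le\|f\|_\infty$.

The iterates are uniformly bounded and have $L^1$ modulus of continuity at most that of $f$. So they lie in a compact subset of $L^1_{\rm loc}$. By (5.2), their integrals against $\psi$ change by $O(\delta)$ per step. Thus a subsequence converges in $L^1_{\rm loc}$, for every $t$, to a bounded $u\in C([0,\infty);L^1_{\rm loc})$ with
$$\int u(t)\psi-\int f\psi=\int_0^t\!\!\int u^m\Delta\psi .$$
For a cutoff $\psi$ at scale $R$, Hölder's inequality bounds the right side by $CtR^{n(1-m)-2}$, which tends to $0$ as $R\to\infty$. So $u$ conserves mass, and both the convergence and the continuity in time hold in $L^1$. Bounded distributional solutions in $C([0,\infty);L^1)$ are unique [5]. Therefore $u(t)=P_tf$. ∎

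If $(n-1)/(n+1)\le m<1$, then $\nu\ge1$. Theorem 4.3, Lemma 5.2 and Lemma 2.4(2) give $J_s(P_tf)\ge J_s(f)$.

### 5.2. The Porous Medium Equation

The estimator corresponds only to $m<1+2/n$, so we give a direct argument for all $m>1$.

*Step 1: reduction to continuous data.* Suppose bounded densities $f_k,f$ have uniformly bounded supports. Then
$$\sup_y\frac{|h_{f_k}(y)-h_f(y)|}{1+|y|}\to0\quad\Longrightarrow\quad J_s(f_k)\to J_s(f).\tag{5.3}$$
The upper bound follows from dominated convergence at each $a\in\operatorname{int}\operatorname{conv}D_f$. The lower bound follows from Fatou's lemma along a convergent subsequence of almost minimizing centers.

Put $f_k(x)=\sup_{x'\in D_f}\big(f(x')^{1/s}-k|x-x'|\big)_+^s$. This function is continuous and compactly supported, $f_k\ge f$ almost everywhere, and $0\le h_{f_k}-h_f\le C|y|/k$. Also $J_s(P_tf)\ge J_s(P_tf_k)$. By (5.3), we may assume that $f$ is continuous.

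Write $w=(P_tf)^{1/s}$ and $\Omega_t=\{w(\cdot,t)>0\}$. We use the comparison principle and the following standard facts [24].

- The function $w$ is continuous on $\mathbb R^n\times[0,\infty)$. For $t>0$ it is smooth where it is positive, and there (5.1) reads
$$\partial_tw=m\big(w^2\Delta w+(s+1)w|\nabla w|^2\big).\tag{5.4}$$
- The sets $\Omega_t$ are bounded and increasing. For $t'<t$, the set $\Omega_t$ lies within distance $C\sqrt{t-t'}$ of $\Omega_{t'}$.
- The Aronson–Bénilan estimates hold: $\Delta(w^2)\ge-C/t$ in distributions, and $tw^2$ is nondecreasing in $t$.

Put $h(y,t)=h_{P_tf}(y)$, $p(y,t)=\sup_{x\in\Omega_t}x\cdot y$ and $j(t)=J_s(P_tf)$. By the first two facts and (5.3), $h$ and $j$ are continuous in $t\ge0$. It therefore suffices to prove, for every $t>0$, that
$$\limsup_{t'\uparrow t}\frac{j(t')-j(t)}{t-t'}\le0.\tag{5.5}$$

*Step 2: the time derivative of $h$.* Let $D^-h$ be the upper left derivative in $t$. For $y\ne0$ put $\ell(x)=(p(y,t)-x\cdot y)/|y|$. Then $\Omega_t$ lies in a slab $\{0<\ell<R\}$, where $R$ is its diameter.

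Suppose first that $h(y,t)>p(y,t)$. Any maximizer $x$ in the definition of $h(y,t)$ lies in $\Omega_t$. There $\nabla w=-y$, $D^2w\le0$ and $w>|y|\ell$. The function $w^2-C\ell(R-\ell)/(2t)$ is subharmonic in the slab, and it is nonpositive on the boundary and outside a bounded set. So $w^2\le CR\ell/(2t)$, and hence $w|y|\le CR/(2t)$ at $x$. By (5.4),
$$D^-h(y,t)\le\partial_tw(x,t)\le m(s+1)\,w(x,t)|y|^2\le C'|y|,\tag{5.6}$$
with $C'$ locally uniform in $t>0$. This also holds for $y=0$.

Suppose next that $h(y,t)=p(y,t)$. Then $w(\cdot,t)\le|y|\ell_+$, so $w(\cdot,t')\le\sqrt2|y|\ell_+$ for $t/2\le t'<t$. If $\Omega_{t'}\subset\{\ell\ge2\kappa\}$ for some $\kappa>0$, then $w(\cdot,t')\le3|y|(\ell-\kappa)_+$. Compare $w$ with the solution $B(\cdot)(\ell-\kappa)_+$ of (5.4), where $B'=m(s+1)B^3$ and $B(t')=3|y|$. Its lifetime does not depend on $\kappa$ or $t'$. If $t-t'$ is smaller than this lifetime, we get $\Omega_t\subset\{\ell\ge\kappa\}$, contrary to the definition of $\ell$. Thus $p(y,t')=p(y,t)$ for $t'$ near $t$, and $D^-h(y,t)\le0$.

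Together, the two cases give $h(y,t)-h(y,t')\le C'|y|(t-t')$ for $t'<t$ near $t$, uniformly in $y$.

Fix $t$, and put the origin at a minimizer of $J_s(P_tf,\cdot)$. Then $h(y,t')\ge c(1+|y|)$ for $t'$ near $t$, and differentiating (2.2) in $a$ gives
$$\int y\,h(y,t)^{\nu-1}dy=0.\tag{5.7}$$
We have $j(t')\le J_s(P_{t'}f,0)$, with equality at $t'=t$. The difference quotients of $h^\nu$ are bounded above by a multiple of the integrable function $(1+|y|)^\nu$. By Fatou's lemma, the left side of (5.5) is at most $sA$, where
$$A=\int_Uh^{\nu-1}\,\partial_tw(\nabla h(y),t)\,dy,\qquad U=\{h>p\}.$$
Here $\nabla h(y)$ is the maximizer $x$, which is unique for almost every $y$. We now omit $t$ from the notation and show that $A\le0$.

*Step 3: passing to the polar.* On the bounded open convex set $V=\{p<1\}$, define
$$v(\xi)=\min_{x\in\Omega_t}\frac{1-x\cdot\xi}{w(x)},\qquad\varphi(\xi)=\frac{\xi}{v(\xi)}.$$
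The function $v$ is positive and concave, and $v^s\mathbf 1_V$ is the polar of $P_tf$ almost everywhere. The map $\varphi:V\to U$ is a locally bi-Lipschitz bijection with inverse $y\mapsto y/h(y)$, and $h\circ\varphi=1/v$. The layer cake formula and (5.7) give
$$\int_Vv^{s+1}\varphi=\int_V\xi\,v^s=\frac{s}{n+s+1}\int y\,h^{\nu-1}dy=0.\tag{5.8}$$

By Alexandrov's theorem, $v$ is twice differentiable at almost every $\xi$. Fix such a point and a minimizer $x$, which is also a maximizer for $h(\varphi(\xi))$. The function $1-x'\cdot\xi'-w(x')v(\xi')$ has the local minimum $0$ at $(x,\xi)$. Therefore $\nabla w=-\varphi$ and $\nabla v=-x/w$. Since $vD\varphi=I-\varphi\,\nabla v^{\mathsf T}$, the second-order condition is
$$\begin{pmatrix}-vD^2w&-vD\varphi\\-vD\varphi^{\mathsf T}&-wD^2v\end{pmatrix}\ge0 .$$
Also $\det D\varphi=v^{-n}(1-\varphi\cdot\nabla v)=v^{-n-1}/w>0$. The off-diagonal block is thus invertible, so $-D^2v$ is positive definite. The trace of the Schur complement gives
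$$-w\Delta w\ge v\sum_{i=1}^nR_i,\qquad R_i=\big\langle(-D^2v)^{-1}\nabla\varphi_i,\nabla\varphi_i\big\rangle .$$
Under $y=\varphi(\xi)$ we have $h^{\nu-1}dy=v^sw^{-1}d\xi$. By (5.4),
$$A\le m\sum_{i=1}^n\int_V\big((s+1)v^s\varphi_i^2-v^{s+1}R_i\big)\,d\xi.\tag{5.9}$$
Here $\int_Vv^s|\varphi|^2=\int_Uh^{\nu-1}w|y|^2$ is finite by (5.6). We may therefore assume that each $v^{s+1}R_i$ is integrable.

*Step 4: a variance inequality.* We use inequality (1.12) of [20] with $\beta=s+2$. For smooth $\psi$, and smooth positive $v$ with $D^2v<0$, on the closure of a bounded open convex set $V'$, it implies
$$(s+1)\int_{V'}v^s\psi^2\le\int_{V'}v^{s+1}\big\langle(-D^2v)^{-1}\nabla\psi,\nabla\psi\big\rangle+(s+2)\frac{\big(\int_{V'}v^{s+1}\psi\big)^2}{\int_{V'}v^{s+2}}.\tag{5.10}$$
Apply it on $V'\Subset V$ to mollifications $v*\chi$ and $\varphi_i*\chi$. By concavity, $-D^2(v*\chi)\ge(-D^2v)*\chi>0$, where $D^2v$ is the pointwise Hessian. The function $(H,z)\mapsto\langle H^{-1}z,z\rangle$ is jointly convex and decreasing in $H$. So the quadratic form in (5.10) is at most $R_i*\chi$. Removing the mollifier gives (5.10) for $v$ and $\psi=\varphi_i$.

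Let $V'\uparrow V$. The last term of (5.10) tends to zero by (5.8). Thus the right side of (5.9) is nonpositive, and (5.5) follows. This proves sufficiency in Theorem 5.1.

### 5.3. Failure Beyond the Cauchy Distribution

Let $n\ge2$ and $(n-2)/n<m<(n-1)/(n+1)$, that is, $0<\nu<1$. Write $\gamma=\gamma_{n,s}$ and $Z=Z_{n,s}$.

**Lemma 5.3.** *There is a bounded density $f$ with $M_s(f)>M_s(\gamma)$.*

*Proof.* We first show that the best center for $\gamma$ is not the origin. Its polar is $\gamma^a(y)=(|y|^2+(1-a\cdot y)_+^2)^{s/2}$. Dropping the positive part changes this function only where $|y|>1/|a|$, and there by at most $C|a|^2|y|^s$. Completing the square gives
$$J_s(\gamma,a)=Z(1+|a|^2)^{(\nu-1)/2}+O(|a|^{2+\nu}).$$
So $J_s(\gamma)<J_s(\gamma,0)$, and there is $r>0$ with $J_s(\gamma,a)\ge J_s(\gamma)+r$ for $|a|\le r$. Also $J_s(\gamma)>0$, because $J_s(\gamma,\cdot)$ is positive, lower semicontinuous and tends to $\infty$ at infinity.

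On the unit ball $h_\gamma(y)=\sqrt{1-|y|^2}$, and $h_\gamma=-\infty$ outside it. For large $L$ define
$$h_L=\min\{h_\gamma,\,L(1-|y|)\},\qquad w_L(x)=\max_{|y|\le1}\big(h_L(y)-x\cdot y\big),\qquad f_L=w_L^s .$$
Then $1\le w_L\le\sqrt{1+|x|^2}$, and $w_L(x)=|x|$ for $|x|\ge L$. Hence
$$\int f_L\ge Z+cL^{-2-\nu}.$$

On the unit ball, $h_{f_L}\ge h_L\ge0$. Moreover $h_L=h_\gamma$ there, except on the shell $K_L=\{1-2L^{-2}<|y|<1\}$, where $h_\gamma\le2/L$. By (2.2),
$$J_s(\gamma,a)-J_s(f_L,a)\le C\int_{K_L}\Big[(2/L-a\cdot y)_+^\nu-(-a\cdot y)_+^\nu\Big]dy .$$
The right side is $O(L^{-2-\nu})$ uniformly in $a$.

For $|a|\ge r$ it is $O(L^{-3})$ uniformly. Indeed, the bracket equals $\nu\int_0^{2/L}(t-a\cdot y)^{\nu-1}\mathbf 1_{\{t>a\cdot y\}}\,dt$, and the mean of $|t'-\theta_1|^{\nu-1}$ over unit vectors $\theta$ is bounded for $0\le t'\le1/2$.

By the choice of $r$, these bounds give $J_s(f_L)\ge J_s(\gamma)-CL^{-3}$ for large $L$. Since $2+\nu<3$, the gain in mass exceeds this loss, and $M_s(f_L)>M_s(\gamma)$. ∎

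For $m>(n-2)_+/n$, the self-similar rescaling of $P_tf$ converges in $L^1$ to a Barenblatt profile as $t\to\infty$ [23]. This profile is $q$-normal with exponent $s$. Take $f$ from Lemma 5.3. Affine invariance and Lemma 2.4(2) give
$$\limsup_{t\to\infty}M_s(P_tf)\le M_s(\gamma)<M_s(f).$$
This completes the proof of Theorem 5.1. ∎

**Corollary 5.3.1.** *If $n\ge2$ and $0<\nu<1$, then $M_s(T_\tau f)<M_s(f)$ for some $f$ and $\tau$. Thus the bound on $\alpha$ in Theorem 4.3 is optimal.*

*Proof.* Otherwise the argument of Section 5.1 would make $M_s$ nondecreasing along (5.1). ∎

The failure comes from the choice of center. For even densities, $J_s(f,0)$ is still nondecreasing under $T_\tau$ and $P_t$ when $n\ge2$ and $0<\nu<1$. To see this, take $X$ and $\mu$ symmetric in the proof of Theorem 3.2, and take opposite centers $b_i$ at opposite points $y_i$. Then $b=0$, so the convexity step of Lemma 4.2 is not needed. The proof of Lemma 2.4(2) also applies with $a=0$ fixed.

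## 6. Conclusions and Future Work

The Tsallis entropy-regularized Kantorovich estimator moves every density towards the $q$-normal family, as measured by the volume product, up to and including the Cauchy exponent. Our results and the questions they leave open are as follows.

- The optimal coupling has the same volume product as the input, and taking a marginal cannot decrease it. We identified the equality cases but have no lower bound for the gain. Such a bound would measure how much the regularization distorts the shape of a distribution.
- The heat flow monotonicity of [6, 19] extends to $\partial_tu=\Delta u^m$ exactly for $m\ge(n-1)/(n+1)$. We proved strict monotonicity for the estimator, but not for the flow.
- For $n\ge2$ and fewer than one degree of freedom, $t$-distributions do not maximize the volume product. We do not know which densities do.
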